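\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\low}{\underline{\phi}}

\title{Who Pays Pythagoras? On Fair Credit for Independent Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a result can be obtained in several ways, should credit depend on the ways that were not used? Doron-Arad and Mossel showed that Shapley's four axioms forbid this. Their additivity axiom requires two results to be obtained by the same construction. We ask which nonnegative credit rules are fair when additivity is instead required for results whose constructions are chosen independently. Fair rules can then pay purely counterfactual contributors, although none of them changes the incentives of the creator. We classify the Lipschitz fair rules: each is given by martingales in which players pay one another for information about a random order. We also find an explicit lower bound on the credit of each player under every fair rule, and show that for almost every value function these bounds and efficiency are the only constraints. In particular, among $n+1$ players, the worst-case share guaranteed to the sole author of a welfare-maximizing construction is exactly $2/(n+3)$ for odd $n$, with a similar formula for even $n$. Adding coalitional monotonicity restores the uniqueness of the Shapley value.
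\end{abstract}

A theorem can have several proofs, and these need not draw on the same people. Doron-Arad and Mossel~\cite{DM} ask whether credit should reach those who appear only in a proof that was not used. Their example is the Basel problem, which Euler solved with the help of Newton's identities, and which also has a solution based on the theorem of Pythagoras. They show that the four axioms of Shapley~\cite{Shapley}, extended to this setting, leave only the Shapley value of the realized construction. Pythagoras receives nothing, and the creator may prefer a construction of very low welfare.

Their additivity axiom combines two results that share one set of constructions, with the same construction realized in both. However, the author of two unrelated theorems chooses the two proofs separately, so her options are \emph{pairs} of proofs. Which credit rules are fair if additivity is required for such independent results? Can one of them pay Pythagoras, and at whose expense?

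In this paper, we show that the Shapley value is no longer unique. In the simplest model of the Basel example, a fair rule gives $1/3$ to Euler, $7/12$ to Newton, and $1/12$ to Pythagoras. Under every fair rule, the payment to Pythagoras comes from Euler and not from Newton, whom he could have replaced. In general, each player has an explicit amount of \emph{contestable} credit, and fair rules can redistribute only these amounts. We describe all Lipschitz fair rules, and for almost every value function we determine all fair credit vectors. The redistribution never depends on the realized construction. Hence the conflict between fairness and welfare found in~\cite{DM} persists, even though credit may now depend on counterfactuals. After reviewing earlier work, we set up the model and then turn to the results and their proofs.

\subsection*{Related work}
The model and the axioms (E), (N), and (S) below are from~\cite{DM}. Additivity over independent decisions has been studied in quasi-linear bargaining. Green~\cite{Green} characterizes two-player transfers that compensate for forgone alternatives, and Chambers and Green~\cite{CG} characterize the efficient, translation invariant, additive, and continuous rules for any number of players. There, an alternative is a vector of utilities and an efficient alternative is implemented. Here, an alternative is a coalitional game, any alternative may be realized, and credit is nonnegative. Our transfers vanish when all the games are additive, so they arise only from interactions between players.

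Contestable credit is a value of information in the sense of Blackwell~\cite{Blackwell}; see De Lara~\cite{DeLara} for its relation to adding independent decision problems. Paying successive speakers for updating a public belief is the idea of market scoring rules~\cite{Hanson}. Martingales with restricted directions, and their duality with separately convex functions, were studied by Aumann and Hart~\cite{AH}. Our proofs also use support functions~\cite{Schneider}, Strassen's theorem~\cite{Strassen}, and the standard passage from an occupation measure to a stationary policy~\cite{Altman}. To our knowledge, it was not known that Shapley's axioms lead to such martingales.

\subsection*{Model and Definitions}
The players are $N=\{0,1,\ldots,n\}$, where $n\ge1$ and $0$ is the \emph{creator}. A \emph{game} is a function $u:2^N\to\mathbb R$ with $u(\varnothing)=0$, and $\mathcal G$ is the Euclidean space of games. For $S\subseteq N\setminus\{i\}$, let
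\[
\Delta_iu(S)=u(S\cup\{i\})-u(S).
\]
A game is \emph{monotone} if all these marginal contributions are nonnegative, and $i$ is \emph{null} in $u$ if $\Delta_iu=0$. For $R\ne\varnothing$, let $u_R(S)=\mathbf 1_{\{R\subseteq S\}}$.

A \emph{value function} $v=(v_x)_{x\in X}$ is a family of monotone games indexed by a finite, nonempty set $X$ of \emph{constructions}. The \emph{welfare} of $x$ is $v_x(N)$. A \emph{credit rule} assigns a vector $\phi(v,r)\in\mathbb R_{\ge0}^N$ to every value function, on any $X$, and every \emph{realized} construction $r\in X$. We require that renaming the constructions does not change the credit. In particular, $\phi(v,r)=\phi(v,x)$ whenever $v_r=v_x$.

\paragraph{Axioms.}
For $v=(v_x)_{x\in X}$ and $w=(w_y)_{y\in Y}$, define the value function $v\oplus w$ on $X\times Y$ by
\[
(v\oplus w)_{(x,y)}=v_x+w_y.
\]
A rule is \emph{fair} if it satisfies efficiency, nullity, symmetry, and \emph{independent additivity}. That is, for all value functions, constructions, and players,
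\begin{gather}
\textstyle\sum_{i\in N}\phi_i(v,r)=v_r(N),\tag{E}\\
[\,i\text{ is null in every }v_x\,]\implies\phi_i(v,r)=0,\tag{N}\\
[(\forall x\in X)(\forall S\subseteq N\setminus\{i,j\})\ \Delta_iv_x(S)=\Delta_jv_x(S)]\implies\phi_i(v,r)=\phi_j(v,r),\tag{S}\\
\phi(v\oplus w,(r,y))=\phi(v,r)+\phi(w,y).\tag{IA}
\end{gather}
The four axioms of~\cite{DM} force $\phi(v,r)$ to be the Shapley value $\Sh(v_r)$, which satisfies (IA). Thus they imply ours.

A rule is \emph{Lipschitz} if there is a constant $L$ such that
\[
\|\phi(v,r)-\phi(w,y)\|\le L\bigl(\|v_r-w_y\|+d_H(v,w)\bigr)
\]
for all $v,w,r,y$, where $d_H(v,w)$ is the Hausdorff distance between the two sets of games.

For a permutation $\pi$ of $N$, define $\pi v$ by $(\pi v)_x(\pi S)=v_x(S)$. The \emph{symmetrization} of $\phi$ is
\[
\bar\phi_i(v,r)=\frac1{(n+1)!}\sum_\pi\phi_{\pi i}(\pi v,r).
\]

\paragraph{Contestable credit.}
Let $D_j$ be the simplex of probability distributions on the subsets of $N\setminus\{j\}$, with vertices $e_S$. Let $p^j\in D_j$ be the law of the set of predecessors of $j$ in a uniformly random order, so that $\Sh_j(u)=\sum_Sp^j(S)\Delta_ju(S)$. Under a belief $q\in D_j$ about this set, the expected contribution of $j$ to the construction least favorable to her is
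\[
f_j^v(q)=\min_{x\in X}\sum_Sq(S)\Delta_jv_x(S).
\]
This function is concave. The \emph{contestable credit} of $j$ is its expected decrease when the set is revealed:
\[
g_j(v)=f_j^v(p^j)-\sum_Sp^j(S)f_j^v(e_S)
=\min_{x\in X}\Sh_j(v_x)-\sum_Sp^j(S)\min_{x\in X}\Delta_jv_x(S).
\]
The function $g_j$ is additive under $\oplus$, and is unchanged when one game is added to all constructions. Also, $0\le g_j(v)\le\min_x\Sh_j(v_x)$, so $g_j(v)=0$ if $j$ is null in some construction. The \emph{floor} of $j$ is
\[
\low_j(v,r)=\Sh_j(v_r)-g_j(v)\ge0.
\]

\paragraph{Hearings.}
In a hearing of player $j$, the players take turns revealing information about the set $S$ of her predecessors. Player $j$ may reveal anything. A player $i\ne j$ must leave the conditional law of $S\setminus\{i\}$ unchanged.

Formally, fix $j$. Let $V_j$ be the space of all directions in $D_j$. For $i\ne j$, let $V_i$ be the span of the vectors $e_{S\cup\{i\}}-e_S$ with $S\subseteq N\setminus\{i,j\}$. A \emph{hearing of $j$} consists of a $D_j$-valued martingale $(q_t)_{t\ge0}$, an adapted sequence of \emph{speakers} $k_t\in N$, and a stopping time $T$, such that
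\[
q_0=p^j,\qquad q_{t+1}-q_t\in V_{k_t}\ \ (t<T),\qquad q_T\text{ is a vertex},\qquad \mathbb E\,T<\infty.
\]
For a continuous function $c$ on $D_j$, let
\[
\tau_{ji}(c)=\mathbb E\sum_{t<T}\mathbf 1_{\{k_t=i\}}\bigl(c(q_t)-c(q_{t+1})\bigr).
\]
Choose one hearing for each player, independently of $v$. The resulting \emph{hearing rule} is
\begin{equation}\label{eq:rule}
\phi_i(v,r)=\low_i(v,r)+\sum_{j\in N}\tau_{ji}(f_j^v).
\end{equation}
Thus $j$ pays each speaker the expected amount by which that speaker lowers $f_j^v$.

\subsection*{Results}
Our main result bounds what any fair rule can do with counterfactuals, and identifies the Lipschitz fair rules as exactly the hearing rules that satisfy (S).

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item For every fair rule $\phi$ and every $v$, there is a vector $\sigma(v)$ such that
\[
(\forall r\in X)\quad\phi(v,r)=\Sh(v_r)+\sigma(v),\qquad\qquad(\forall i\in N)\quad\sigma_i(v)\ge-g_i(v).
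\]
\item Every hearing rule is a Lipschitz credit rule satisfying \textnormal{(E)}, \textnormal{(N)}, and \textnormal{(IA)}. Its symmetrization is a fair hearing rule.
\item Every Lipschitz fair rule is a hearing rule.
\end{enumerate}
\end{theorem}

By (1), the creator ranks the constructions in the same way under all fair rules. In the example of~\cite{DM}, with the games $\delta u_{\{0\}}$ and $u_{\{1\}}$, she therefore strictly prefers welfare $\delta$ to welfare $1$, however small $\delta>0$ is. Part (1) also shows that a player who is null in some construction always receives at least her Shapley value. If this applies to every player, for instance because the zero game is a construction, then $\sigma(v)=0$. We do not classify the fair rules that are not Lipschitz, but all lower bounds in this paper apply to them.

\begin{proof}
For (1), recall that Shapley's axioms determine $\Sh$ on monotone games. Indeed, they determine it on nonnegative multiples of the games $u_R$, and adding a suitable sum of such multiples to any monotone game gives another such sum.

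For a monotone game $u$, let $[u]$ be the value function on $\{0,1\}$ with games $0$ and $u$. By (E) and nonnegativity, $\phi([u],0)=0$. Put $\psi(u)=\phi([u],1)$. In $v\oplus[v_r]\oplus[v_x]$, the constructions $(r,0,1)$ and $(x,1,0)$ have the same game. Hence (IA) gives
\[
\phi(v,r)+\psi(v_x)=\phi(v,x)+\psi(v_r),
\]
so $\sigma(v)=\phi(v,r)-\psi(v_r)$ does not depend on $r$. It is zero if some construction has the zero game. Applying this to $[u]\oplus[u']$ gives $\psi(u+u')=\psi(u)+\psi(u')$. Since $\psi$ inherits the other three axioms, $\psi=\Sh$.

It follows that $\sigma$ is additive under $\oplus$. It vanishes when $|X|=1$, again by Shapley's theorem. As every game is a difference of monotone games, $\sigma$ is \emph{translation invariant}: $\sigma(v')=\sigma(v)$ whenever $v'_x-v_x$ does not depend on $x$. Now fix $i$, put $\mu(S)=\min_x\Delta_iv_x(S)$, and let
\[
v'_x(S)=v_x(S)-\mathbf 1_{\{i\in S\}}\,\mu(S\setminus\{i\})+M\,|S\setminus\{i\}|.
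\]
These games are monotone for large $M$. Therefore, for every $x$,
\[
0\le\phi_i(v',x)=\Sh_i(v_x)-\sum_Sp^i(S)\mu(S)+\sigma_i(v).
\]
Minimizing over $x$ proves (1).

\medskip
For (2), Jensen's inequality gives $\tau_{ji}(c)\ge0$ for concave $c$, so the credit in~\eqref{eq:rule} is nonnegative. By optional stopping, $q_T=e_S$ with probability $p^j(S)$. Hence $\sum_i\tau_{ji}(f_j^v)=g_j(v)$, which gives (E). If $i$ is null in every construction, then $f_i^v=0$, and $f_j^v$ is constant along $V_i$ for $j\ne i$. This gives (N). Axiom (IA) follows from $f_j^{v\oplus w}=f_j^v+f_j^w$, and the Lipschitz property follows from $|\tau_{ji}(c)|\le2\|c\|_\infty\,\mathbb E\,T$.

The symmetrization is again a hearing rule. To hear $j$, draw $\pi$ uniformly, run the hearing of $\pi j$, and rename the players by $\pi^{-1}$. It satisfies $\bar\phi_{\pi i}(\pi v,r)=\bar\phi_i(v,r)$ for all $\pi$, and taking $\pi$ to be a transposition gives (S).

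\medskip
For (3), let $\phi$ be Lipschitz and fair, and put $\ell_i=\sigma_i+g_i$. We must find hearings with $\ell_i(v)=\sum_j\tau_{ji}(f_j^v)$.

\emph{Step 1: representation by measures.}
Each $\ell_i$ is additive, translation invariant, and Lipschitz in $d_H$. In particular, it depends only on the set of games. By translation it extends to all nonempty finite subsets of $\mathcal G$, and by continuity to all nonempty compact subsets. The same holds for each $g_j$. The extensions are additive under Minkowski sums, and (1) and (E) give
\begin{equation}\label{eq:pool}
\ell_i\ge0,\qquad\sum_i\ell_i=\sum_jg_j.
\end{equation}
With $d=\dim\mathcal G$, Carath\'eodory's theorem gives $K+d\conv K=\conv K+d\conv K$. Hence $\ell_i(K)=\ell_i(\conv K)$.

For $q$ in the dual space $\mathcal G^*$, let $F_K(q)=\min_{u\in K}\langle q,u\rangle$. Then $F_{K+K'}=F_K+F_{K'}$, and the Hausdorff distance between convex sets $K,K'$ is the uniform distance between $F_K$ and $F_{K'}$ on the unit sphere $\Sigma$ of $\mathcal G^*$. Thus $F_K-F_{K'}\mapsto\ell_i(K)-\ell_i(K')$ is well defined, additive, and bounded, and so it is linear. By the Hahn--Banach and Riesz theorems, there is a finite signed measure $\nu_i$ on $\Sigma$ with $\ell_i(K)=\int F_K\,d\nu_i$.

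\emph{Step 2: the support.}
Embed $D_j$ in $\mathcal G^*$ by $\langle q,u\rangle=\sum_Sq(S)\Delta_ju(S)$. If $K$ is the set of games of $v$, then $F_K=f_j^v$ on $D_j$. Let $b_k=-u_{\{k\}}$ and $B=\{b_k:k\in N\}$, so that $\langle q,b_k\rangle=-\mathbf 1_{\{k=j\}}$ for $q\in D_j$. If all marginal contributions of all games in $K$ are at least $-1$, then $F_{K\cup B}=-1$ on every $D_j$. In this case every $g_j(K\cup B)$ is zero, and~\eqref{eq:pool} gives
\begin{equation}\label{eq:zero}
\ell_i(K\cup B)=0.
\end{equation}

Let $q^*\in\Sigma$ lie outside the cones generated by $D_0,\ldots,D_n$. We claim that there is a game $w$ with positive marginal contributions such that $a=w+\sum_kb_k$ satisfies $\langle q^*,a\rangle<F_B(q^*)$. If $q^*$ is negative on some monotone game, take a large multiple of that game and add the game $|S|$. Otherwise, Farkas' lemma gives $q^*=\sum_j\lambda_jq^j$ with $q^j\in D_j$ and $\lambda_j\ge0$, and at least two of the $\lambda_j$ are positive. Then
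\[
\Bigl\langle q^*,\sum_kb_k\Bigr\rangle=-\sum_j\lambda_j<-\max_j\lambda_j=F_B(q^*),
\]
so any sufficiently small $w$ works.

Let $K$ be a ball around $a$, so small that all marginal contributions in $K$ exceed $-1$. Then $F_K<F_B$ on a neighborhood $O$ of $q^*$ in $\Sigma$. Let $\chi$ be smooth and compactly supported in $O$. Since $K$ is a ball, the homogeneous extension of $F_K+\varepsilon\chi$ is concave for small $\varepsilon>0$. It therefore equals $F_{K'}$ for a convex set $K'$ close to $K$. For small $\varepsilon$, both $K$ and $K'$ satisfy~\eqref{eq:zero}, and
\[
F_{K'\cup B}-F_{K\cup B}=\varepsilon\chi\quad\text{on }\Sigma.
\]
Hence $\int\chi\,d\nu_i=0$. This shows that $\nu_i$ is supported on the cones. Rescaling along rays, we obtain finite signed measures $\nu_{ji}$ on $D_j$ with
\begin{equation}\label{eq:split}
\ell_i(K)=\sum_j\int_{D_j}F_K\,d\nu_{ji}.
\end{equation}

\emph{Step 3: one simplex at a time.}
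Fix $j$ and a finite set $K$, and let
\[
K_\varepsilon=(b_j+\varepsilon K)\cup\{b_k:k\ne j\}.
\]
For small $\varepsilon>0$, the function $F_{K_\varepsilon}$ equals $-1+\varepsilon F_K$ on $D_j$ and $-1$ on the other simplices. Since $\ell_i(B)=0$, we get
\[
\ell_i(K_\varepsilon)=\varepsilon\int F_K\,d\nu_{ji},\qquad\sum_kg_k(K_\varepsilon)=\varepsilon g_j(K).
\]
Every affine function $\sum_Sq(S)z(S)$ on $D_j$ equals $\langle q,u\rangle$ for the game $u(S)=\mathbf 1_{\{j\in S\}}z(S\setminus\{j\})$. So the functions $F_K$ uniformly approximate all continuous concave functions on $D_j$, and differences of the latter are dense among continuous functions. Now~\eqref{eq:pool} gives
\begin{equation}\label{eq:order}
\int c\,d\nu_{ji}\ge0\ \text{ for all continuous concave }c,\qquad\sum_i\nu_{ji}=\delta_{p^j}-\omega,
\end{equation}
where $\omega=\sum_Sp^j(S)\delta_{e_S}$.

For $i\ne j$, let $\rho_iq$ be the law of $S\setminus\{i\}$ when $S$ has law $q$. The linear map $\rho_i$ has kernel $V_i$. If $z(S)$ depends only on $S\setminus\{i\}$, then $i$ is null in the game $u$ above. For a finite set $K$ of such games, translating by $M|S\setminus\{i\}|$ and applying (N) gives $\ell_i(K)=0$. All terms in~\eqref{eq:split} are nonnegative, so $\int F_K\,d\nu_{ji}=0$. These functions $F_K$ approximate $-\|\rho_iq\|^2$ on $D_j$, and hence
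\begin{equation}\label{eq:null}
\int\|\rho_iq\|^2\,d\nu_{ji}(q)=0\qquad(i\ne j).
\end{equation}

\emph{Step 4: the hearing.}
We use the following theorem~\cite{Strassen}. If finite measures $\alpha,\beta$ on a compact convex subset of a Euclidean space satisfy $\int c\,d\alpha\ge\int c\,d\beta$ for all continuous concave $c$, then $\beta=\alpha Q$ for a Markov kernel $Q$ such that each $Q(q,\cdot)$ has mean $q$.

Keep $j$ fixed, and write $\nu_{ji}=\alpha_i-\beta_i$ with finite nonnegative measures. By~\eqref{eq:order}, $\beta_i=\alpha_iQ_i$ for such a kernel $Q_i$. For $i\ne j$, equation~\eqref{eq:null} becomes
\[
\iint\|\rho_iq'-\rho_iq\|^2\,Q_i(q,dq')\,\alpha_i(dq)=0.
\]
After changing $Q_i$ on an $\alpha_i$-null set, all its moves therefore lie in $V_i$.

By~\eqref{eq:order}, we may define
\[
m=\omega+\sum_i\alpha_i=\delta_{p^j}+\sum_i\beta_i.
\]
Choose densities $a_i=d\alpha_i/dm\ge0$ with $\sum_ia_i\le1$ everywhere and with equality off the vertices. Start a Markov chain at $p^j$. At a point $q$, with probability $a_i(q)$ player $i$ speaks and the chain moves according to $Q_i$. With the remaining probability it stops. This chain is a martingale, and it can stop only at a vertex.

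Its transition kernel $P=\sum_ia_iQ_i$ satisfies $m=\delta_{p^j}+mP$. Iterating, the occupation measure $m'=\sum_{t\ge0}\delta_{p^j}P^t$ is at most $m$. The total mass of $m'$ is $1+\mathbb E\,T$, so $\mathbb E\,T<\infty$ and we have a hearing.

The remainder $m''=m-m'\ge0$ satisfies $m''=m''P$. Comparing total masses shows that $\sum_ia_i=1$ holds $m''$-almost everywhere. Comparing the integrals of $\|q\|^2$ then gives
\[
\sum_i\iint\|q'-q\|^2\,Q_i(q,dq')\,a_i(q)\,m''(dq)=0.
\]
Thus $(a_im'')Q_i=a_im''$, and so
\[
\nu_{ji}=a_im-(a_im)Q_i=a_im'-(a_im')Q_i.
\]
This says that $\int c\,d\nu_{ji}=\tau_{ji}(c)$ for every continuous $c$. Together with~\eqref{eq:split}, it proves (3).
\end{proof}

\paragraph{Paying Pythagoras.}
Give the players independent uniform arrival times $\xi_i\in[0,1]$. To hear $j$, let the other players announce their times in a uniformly random order, and let $j$ announce hers last. Let $q_t$ be the conditional law of $S=\{i:\xi_i<\xi_j\}$. For $i\ne j$, the set $S\setminus\{i\}$ is a function of the times other than $\xi_i$, so this is a hearing. The resulting rule equals its symmetrization and is therefore fair.

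Let $n=2$, with Euler, Newton, and Pythagoras as players $0$, $1$, and $2$. The realized proof has the game $u_{\{0,1\}}$, and the other proof has the game $u_{\{0,2\}}$.

\begin{observation}
In this example, the arrival-time rule gives the credit $(1/3,\,7/12,\,1/12)$. Every fair rule gives Euler at least $1/3$ and Newton at least $1/2$.
\end{observation}
\begin{proof}
We have $g_1=g_2=0$ and $g_0=1/2-1/3=1/6$, so the bounds follow from Theorem~\ref{thm:main}(1). Once $\xi_1$ and $\xi_2$ are announced, $f_0^v(q_t)=1-\max\{\xi_1,\xi_2\}$, which has mean $1/3$. Hence players $1$ and $2$ together receive $1/6$ from player $0$. By symmetry each receives $1/12$.
\end{proof}

\paragraph{The range of fair credit.}
By Theorem~\ref{thm:main}(1), every fair credit vector lies in the simplex
\[
\Pi(v,r)=\Bigl\{y\in\mathbb R^N:\ y\ge\low(v,r),\ \sum_iy_i=v_r(N)\Bigr\}.
\]
Null or symmetric players impose further constraints. We next show that for almost every value function there are no further constraints.

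\begin{theorem}\label{thm:range}\leavevmode
\begin{enumerate}
\item If $g_j(v)=0$ for all $j\ne i$, then some fair rule has $\phi_i(v,r)=\low_i(v,r)$ for all $r$, and Lipschitz fair rules come arbitrarily close.
\item Fix $X$. For Lebesgue-almost every $v$ and every $r\in X$,
\[
\{\phi(v,r):\phi\text{ is fair}\}=\Pi(v,r).
\]
Every point in the relative interior of $\Pi(v,r)$ is attained by a Lipschitz fair rule.
\end{enumerate}
\end{theorem}

Information is worth nothing on a region where $f_j^v$ is affine. The idea is to let $j$ move the belief inside these regions, and to let a chosen speaker move it across their boundaries. The following lemma shows that this can be done with arbitrarily small error.

\begin{lemma}\label{lem:steer}
Fix $j$ and a finite set of hyperplanes in the affine hull of $D_j$. Give each hyperplane $H$ an owner $k\in N$ such that $V_k$ contains a vector not parallel to $H$. For each $k\in N$, let $c_k$ be a minimum of finitely many affine functions that is locally affine outside the hyperplanes whose owner is not $k$. Then for every $\varepsilon>0$, some hearing of $j$ has $\sum_k\tau_{jk}(c_k)<\varepsilon$.
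\end{lemma}
\begin{proof}
Let $U(q)\ge0$ be the infimum of $\sum_k\tau_{jk}(c_k)$ over hearings that start at $q$ instead of $p^j$. Player $j$ may reveal everything at once, so
\[
U(q)\le c_j(q)-\sum_Sq(S)c_j(e_S).
\]
In particular, $U(q)\to0$ as $q$ tends to a vertex.

Suppose $q=\lambda q'+(1-\lambda)q''$, with $\lambda\in[0,1]$ and $q'-q''\in V_k$. Player $k$ may move the belief to $q'$ or $q''$, after which we continue almost optimally. Hence
\[
U(q)-c_k(q)\le\lambda\bigl(U(q')-c_k(q')\bigr)+(1-\lambda)\bigl(U(q'')-c_k(q'')\bigr).
\]
So $U-c_k$ is convex along $V_k$, and $W=U-c_j$ is convex. Thus, in the relative interior $D_j^\circ$, the function $U$ is continuous, has one-sided directional derivatives, and is locally convex off the hyperplanes. We show that it is convex on all of $D_j^\circ$.

Call $q\in H\cap D_j^\circ$ \emph{good} if it lies on no other hyperplane and $W|_H$ is differentiable at $q$. Almost every point of $H\cap D_j^\circ$ is good. (When $H$ is a single point, that point counts as good.) At a good point, put
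\[
J(d)=U'(q;d)+U'(q;-d).
\]
The function $W'(q;\cdot)$ is sublinear, and it is linear on the vectors $h$ parallel to $H$. Therefore $W'(q;d+h)=W'(q;d)+W'(q;h)$ for all such $h$. The same holds for $c_j$, which near $q$ is affine on each side of $H$. It follows that $J(\lambda d+h)=|\lambda|J(d)$ for every real $\lambda$. Let $k$ own $H$, and take $d\in V_k$ not parallel to $H$. Since $c_k$ is affine near $q$, we have $J(d)\ge0$. Hence $J\ge0$ in every direction.

For almost every pair of endpoints in $D_j^\circ$, the segment between them meets the hyperplanes in finitely many points, all good. Along such a segment, $U$ is convex between these points, and at each of them its left derivative is at most its right derivative. So $U$ is convex on the segment. By continuity, it is convex on $D_j^\circ$. Finally, for $0<\eta<1$,
\[
U(p^j)\le\sum_Sp^j(S)\,U\bigl((1-\eta)e_S+\eta p^j\bigr),
\]
and the right side tends to $0$ as $\eta\to0$.
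\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Since $0\le\phi_i(v,r)\le v_r(N)$ and the axioms are closed conditions, the fair rules form a compact set under pointwise convergence. The Lipschitz fair rules form a convex subset. It thus suffices to approach the floor in (1), and each vertex of $\Pi(v,r)$ in (2), by symmetrized hearing rules. For such rules,
\begin{equation}\label{eq:sym}
\bar\phi_l(v,r)-\low_l(v,r)=\frac1{(n+1)!}\sum_\pi\sum_j\tau_{j,\pi l}(f_j^{\pi v}).
\end{equation}
Fix $j$. For $x\ne y$, let $z_{\pi xy}=\Delta_j\bigl((\pi v)_x-(\pi v)_y\bigr)$. When this function is not constant, let $H_{\pi xy}$ be the hyperplane $\sum_Sq(S)z_{\pi xy}(S)=0$ in the affine hull of $D_j$. For each $\pi$, the function $f_j^{\pi v}$ is locally affine off the hyperplanes $H_{\pi xy}$. Player $j$ may own any hyperplane. A player $k\ne j$ may own $H_{\pi xy}$ if $z_{\pi xy}$ \emph{depends on $k$}, meaning that $z_{\pi xy}(S\cup\{k\})\ne z_{\pi xy}(S)$ for some $S$.

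For (1), a nonconstant function depends on some player, so each hyperplane can be given an owner other than $j$. Apply Lemma~\ref{lem:steer} with $c_j=\sum_\pi f_j^{\pi v}$ and $c_k=0$ for $k\ne j$, and do this for every $j$. Consider~\eqref{eq:sym} with $l=i$. A term with $j=\pi i$ is less than $\varepsilon$. Any other term is at most $g_j(\pi v)=g_{\pi^{-1}j}(v)=0$. This proves (1).

For (2), call $v$ \emph{generic} if the following hold for every $j$:
\begin{itemize}
\item each $z_{\pi xy}$ depends on every $k\ne j$;
\item $z_{\pi xy}$ and $z_{\pi'x'y'}$ are linearly independent whenever $\pi\ne\pi'$.
\end{itemize}
Each of these finitely many requirements fails on an algebraic subset of $\mathcal G^X$. To see that almost every $v$ is generic, we check that each subset is proper. Since $\Delta_j$ is surjective, this is clear for the first condition. It is also clear for the second when $\{x,y\}\ne\{x',y'\}$, because the two differences of games can then be chosen independently. In the remaining case, put $\kappa=\pi'\pi^{-1}$. We need a game $w$ for which $\Delta_jw$ and $\Delta_j(\kappa w)$ are linearly independent. If $\kappa j\ne j$, take $w=u_{\{j\}}+u_N$. Otherwise, take $w=u_{\{j,k\}}$ with $\kappa k\ne k$.

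Let $v$ be generic, and fix $i$. Different permutations give different hyperplanes, so we may let $\pi i$ own $H_{\pi xy}$. For every $j$, apply Lemma~\ref{lem:steer} with
\[
c_k=\sum_{\pi:\ \pi i\ne k}f_j^{\pi v}.
\]
Then $\tau_{jk}(f_j^{\pi v})<\varepsilon$ whenever $k\ne\pi i$. By~\eqref{eq:sym}, every player $l\ne i$ is within $(n+1)\varepsilon$ of her floor. As $\varepsilon\to0$, the credit tends to the vertex of $\Pi(v,r)$ that is best for $i$.
\end{proof}

\paragraph{What a sole author is guaranteed.}
Suppose that the creator obtains the result alone, and that no other construction is better. The axioms of~\cite{DM} give her all the credit. Under (IA), her worst-case guarantee for large $n$ is only about twice an equal share.

\begin{corollary}
Consider all $v$ and $r$ with $v_r=u_{\{0\}}$ and $v_x(N)\le1$ for every $x$. The minimum of $\phi_0(v,r)$ over these pairs and over all fair rules is
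\[
\gamma_n=\begin{cases}\dfrac2{n+3},&n\text{ odd},\\[10pt]\dfrac{2(n+2)}{(n+1)(n+4)},&n\text{ even}.\end{cases}
\]
It is attained by a value function in which every construction has welfare $1$. The infimum over Lipschitz fair rules is also $\gamma_n$.
\end{corollary}
\begin{proof}
All players other than $0$ are null in $v_r$. By Theorems~\ref{thm:main}(1) and~\ref{thm:range}(1), it suffices to minimize $\low_0(v,r)$. Put $\eta=1-\min_x\Sh_0(v_x)$ and $d_s=1+\max\{s,n-s\}$.

Let $S\subseteq N\setminus\{0\}$ have size $s$. A random set $R$ with law $p^0$ contains $S$ with probability $1/(s+1)$, and is contained in $S$ with probability $1/(n-s+1)$. Since each $v_x$ is monotone with values in $[0,1]$,
\[
\eta\ge\mathbb E\,v_x(R)+\mathbb E\bigl[1-v_x(R\cup\{0\})\bigr]
\ge\frac{v_x(S)}{s+1}+\frac{1-v_x(S\cup\{0\})}{n-s+1}
\ge\frac{1-\Delta_0v_x(S)}{d_s}.
\]
The size of $R$ is uniform on $\{0,\ldots,n\}$, so
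\[
\low_0(v,r)=\eta+\sum_Sp^0(S)\min_x\Delta_0v_x(S)\ \ge\ h(\eta):=\eta+\frac1{n+1}\sum_{s=0}^n\max\{0,1-\eta d_s\}.
\]
Let $d=\lfloor n/2\rfloor+2$. Exactly two values of $s$ have $d_s=d$. No value has $d_s<d$ when $n$ is odd, and only $s=n/2$ does when $n$ is even, with $d_s=d-1$. At $\eta=1/d$, the left derivative of the convex function $h$ is therefore at most $1-2d/(n+1)<0$, and the right derivative is at least $1-(d-1)/(n+1)>0$. Hence $\min h=h(1/d)=\gamma_n$.

For equality, define for each $S\subseteq N\setminus\{0\}$ of size $s$ the monotone game
\[
w_S(R)=\begin{cases}\mathbf 1_{\{0\in R\text{ or }S\subseteq R\}},&s\ge n/2,\\ \mathbf 1_{\{0\in R\text{ and }R\not\subseteq S\cup\{0\}\}},&s<n/2.\end{cases}
\]
It has $w_S(N)=1$, $\Delta_0w_S(S)=0$, and $\Sh_0(w_S)=1-1/d_s$. Let $\theta_s=\min\{1,d_s/d\}$, and let $v$ consist of $u_{\{0\}}$ and all the games $(1-\theta_s)u_{\{0\}}+\theta_sw_S$. Then $\eta\le1/d$ and $\min_x\Delta_0v_x(S)\le1-\theta_s$. Thus $\low_0(v,r)\le h(1/d)$.
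\end{proof}

\paragraph{Recovering the Shapley value.}
Finally, we show that counterfactual credit has a cost. Consider the following version of Young's \emph{coalitional monotonicity}~\cite{Young}. For value functions $v,w$ on the same set $X$, and all $r\in X$ and $i\in N$,
\begin{equation}\tag{M}
\bigl[\,v\le w,\text{ and }v_x(S)=w_x(S)\text{ for all }x\text{ and all }S\not\ni i\,\bigr]\implies\phi_i(v,r)\le\phi_i(w,r).
\end{equation}
Every fair rule that depends on counterfactuals must sometimes penalize a player for contributing more.

\begin{corollary}
The only fair rule satisfying \textnormal{(M)} is $\phi(v,r)=\Sh(v_r)$.
\end{corollary}
\begin{proof}
This rule is fair and satisfies (M). Conversely, let $\phi$ be such a rule, with $\sigma$ as in Theorem~\ref{thm:main}. We know that $\sigma(v)=0$ if $|X|=1$, so let $|X|\ge2$. Suppose $v$ and $w$ satisfy the premise of (M). Pass from $v$ to $w$ by changing one construction at a time, and at each step apply (M) with some other construction realized. The Shapley term does not change in such a step, so $\sigma_i(v)\le\sigma_i(w)$.

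Now let $v^-_x(S)=v_x(S\setminus\{i\})$ and $v^+_x=v^-_x+Mu_{\{i\}}$, with $M$ large. Then
\[
\sigma_i(v^-)\le\sigma_i(v)\le\sigma_i(v^+).
\]
The left side is zero by (N), and the right side equals it by translation invariance. Hence $\sigma_i(v)=0$.
\end{proof}

\end{document}
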